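# Optimal Delay in the M/G/k with Unknown Job Sizes as (1−ρ)√k → 0, for Finite-Variance Power Tails with Decreasing Hazard Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $Q^*$, the least mean number of waiting jobs that a preemptive scheduler can achieve in the M/G/k when job sizes are unknown. Gittins-type policies are known to be optimal as the load $\rho\to1$ with $k$ fixed. We let $k$ vary arbitrarily, subject only to $\beta=(1-\rho)\sqrt k\to0$. For job sizes with a regular decreasing hazard rate and a Pareto-like tail of index above 2, we prove
$$Q^*\sim N_1(\rho)+\sigma\sqrt{2k\log(1/\beta)}.$$
Here $N_1(\rho)$ is the optimal mean number of jobs in the M/G/1, and $\sigma\le1/\sqrt2$ is an explicit constant determined by the renewal function of the job sizes. The optimum is attained by a new policy that keeps a reserve of long jobs and occasionally reverses the Gittins order. Monotonic Gittins costs at least the same expression with $1$ in place of $\sigma$. For tail index $\alpha>2$ and $k=\Theta((1-\rho)^{-p})$ with $0\le p<2$, it is asymptotically optimal if and only if $p<2(\alpha-2)/(\alpha-1)$. If the hazard rate is only eventually decreasing, this threshold still holds, and we determine $Q^*$ up to the constant in the second term.

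## 1 Introduction

How should $k$ servers be shared among jobs whose sizes are unknown? For $k=1$, the *Gittins* policy minimizes mean response time [5]. For $k\ge2$, the known guarantees are asymptotic. Scully, Grosof, and Harchol-Balter [1] introduced *monotonic Gittins* (M-Gittins) and proved it optimal as $\rho\to1$ with $k$ fixed, for a broad class of finite-variance job sizes. Later work showed that Gittins itself is within $O(k\log\frac1{1-\rho})$ jobs of optimal [2, 3].

These results say little about large systems. A scheduler cannot change service times. It controls only waiting, and in a large system the number of waiting jobs can be far smaller than the error term above.

Heavy traffic also has a wider meaning when $k$ varies. In the M/M/k, almost every job waits exactly when $\beta=(1-\rho)\sqrt k\to0$ [7]. This range includes fixed $k$, the nondegenerate slowdown regime $k=\Theta(1/(1-\rho))$, and everything up to the edge of the Halfin–Whitt regime. Our question is the following.

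> *How small can mean waiting time be throughout this range when job sizes are unknown, and which policy makes it that small?*

For the heavy-tailed distributions we consider, the answer has two parts.

- A *backlog* of very long jobs stores the excess work, as in the M/G/1.
- A *reserve* of moderately long jobs waits to fill servers whenever the number of short jobs dips.

M-Gittins handles the backlog optimally, but its reserve is too large. A smaller reserve suffices if the scheduler forecasts the dips and responds by briefly holding back new jobs. Under a decreasing hazard rate, these are the jobs Gittins would serve first.

Our results assume a Pareto-like tail of index above 2 and a regular, eventually decreasing hazard rate (Assumption 2.1).

- We bound the optimal delay along every sequence with $\beta\to0$. The bounds match when the hazard rate is nonincreasing at all ages (Theorem 3.1).
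- We give a formula for the constant $\sigma$ (Proposition 3.2).
- We bound the delay of M-Gittins (Theorem 3.3). For power-law tails and scalings, we find exactly where it stops being optimal (Corollary 3.4).

Section 3 states the results and Section 4 outlines the proofs, which occupy Sections 5–7 and Appendix A.

## 2 Preliminaries

Jobs arrive as a Poisson process of rate $\lambda$, with i.i.d. sizes distributed as $X$, where $E[X]=1$. Each of the $k$ servers has speed 1, so $\rho=\lambda/k$. (Reference [1] uses speed $1/k$, which only changes the unit of time.) Write
$$n=\frac1{1-\rho},\qquad s=k-\lambda,\qquad \beta=\frac s{\sqrt k},\qquad L=\log\frac1\beta .$$

A policy serves each job $j$ at a rate $\pi_j\in[0,1]$, with $\sum_j\pi_j\le k$. The job's *age* $a_j$ is the service it has received. A policy is *blind* if it uses only independent randomness and the observed arrivals, ages, and completions. We write $\mathcal F_t$ for this history, and we consider blind policies that have a stationary regime.

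Let $N$ be the number of jobs present and let $Q=\sum_j(1-\pi_j)$ be the number waiting. Then $E[Q]=E[N]-\lambda$, which is $\lambda$ times the mean waiting time. Let $Q^*$ be the infimum of $E[Q]$ over blind policies. Let $N_1$ be the mean number of jobs in the M/G/1 under Gittins, with the same $X$ and $\rho$.

The *infinite-server copy* has the same input but serves every job from its arrival. We mark its quantities with a superscript $\infty$. No job is older under any policy than it is in this copy.

### 2.1 Rank Functions and M-Gittins

Let $X$ have distribution function $F$, tail $\bar F$, density $f$, hazard rate $h=f/\bar F$, and mean residual life $m$. Put $\bar F_e(x)=\int_x^\infty\bar F$ and $f_a(y)=f(a+y)/\bar F(a)$.

The Gittins rank at age $a$ is $\inf_{y>a}\int_a^y\bar F\,/(\bar F(a)-\bar F(y))$, and the M-Gittins rank is its running maximum. The latter splits ages into consecutive half-open *levels*, on each of which it is constant or strictly increasing [1, Section 2.1]. Lower levels have priority. A constant level is served in arrival order. An increasing level is served by *foreground-background* (FB): least age first, with tied jobs sharing equally.

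### 2.2 Job Size Distribution Class

**Assumption 2.1.** The hazard rate is continuous on $[0,\infty)$, positive on $(0,\infty)$, and strictly decreasing beyond some age. As in [1], $h$ and $m$ are piecewise monotone. There are constants $2<\alpha_1\le\alpha_2$ and $C$ such that, for all large $x$ and all $y\ge x$,
$$C^{-1}(y/x)^{-\alpha_2}\le \bar F(y)/\bar F(x)\le C(y/x)^{-\alpha_1}.$$

The tail condition is the class $\mathsf{OR}(-\infty,-2)$ of [1]. We call $X$ *DHR* if $h$ is also nonincreasing on $[0,\infty)$, in which case M-Gittins is Gittins. An example is $\bar F(x)=(1+x/(\alpha-1))^{-\alpha}$ with $\alpha>2$.

Assumption 2.1 gives $h\le h_0<\infty$, $E[X^{2+\varepsilon_0}]<\infty$ for some $\varepsilon_0>0$, and
$$h(a)=\Theta(1/a),\quad m(a)=\Theta(a),\quad \bar F_e(a)=\Theta(a\bar F(a)),\quad E[X^2;X>a]=\Theta(a^2\bar F(a)).$$
By [1, Theorem 3.3], $N_1=\Theta(n/x_*)$, where $\bar F_e(x_*)=1/n$. Hence $N_1\ge n^{\delta_0}$ for some $\delta_0>0$ and all large $n$.

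Fix an age $x_0$ beyond which $h$ is strictly decreasing and the Gittins rank $1/h$ exceeds all earlier ranks. For every $x\ge x_0$, Gittins and M-Gittins give ages below $x$ priority over all other ages.

### 2.3 Forecast Errors

Observe the ages in the infinite-server copy at time 0, and forecast its number of jobs at later times. The errors at times $r$ and $r'$ have covariance $\lambda\,\mathcal C(r,r')$, where
$$\mathcal C(r,r')=\bar F_e(|r-r'|)-\int_0^\infty\frac{\bar F(a+r)\bar F(a+r')}{\bar F(a)}\,da .$$
For a measure $W$ on $[0,\infty)$, write $W(t)=W([0,t])$ and define
$$\Sigma_W(t)=\iint_{[0,t]^2}\mathcal C(t-y,t-y')\,W(dy)W(dy'),\qquad \sigma_W^2=\sup_{t>0}\frac{\Sigma_W(t)}{W(t)^2}.$$
We write $\sigma_0$ for $\sigma_W$ when $W$ is Lebesgue measure. We write $\sigma$ when $W$ is the renewal measure $U=\sum_{i\ge0}F^{*i}$.

The measure $U$ has a unit atom at 0 and a density $u\le h_0$, and $U(t)\ge t$. Let $u_a=U*f_a$ be the renewal density started from age $a$, and let $U_a(t)=\int_0^tu_a$.

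## 3 Main Results

Throughout, $X$ is fixed and satisfies Assumption 2.1.

**Theorem 3.1.** *Along any sequence of systems with $\beta\to0$,*
$$(1-o(1))\big(N_1+\sigma_0\sqrt{2kL}\big)\le Q^*\le(1+o(1))\big(N_1+\sigma\sqrt{2kL}\big).$$
*If $X$ is also DHR, then*
$$Q^*\sim N_1+\sigma\sqrt{2kL}.$$

The upper bound is attained by M-Gittins when $k\le n^{\delta_0/2}$, and otherwise by the policy of Section 6.

**Proposition 3.2.** *We have $\sigma_0>0$ and $0<\sigma<1$. If $X_e$ has density $\bar F$, then*
$$\sigma^2=\sup_{t>0}\frac{2\int_0^tU(y)\,dy-E[U_{X_e}(t)^2]}{U(t)^2}.$$
*If $X$ is DHR, then $\sigma^2\le1/2$. The infimum of $\sigma$ over DHR distributions satisfying Assumption 2.1 is $0$.*

**Theorem 3.3.** *Under M-Gittins, the following hold.*

*(a) If $\beta\to0$, then $E[Q]\ge(1-o(1))(N_1+\sqrt{2kL})$.*

*(b) If $\beta\to0$, then $E[Q]\le(1+o(1))N_1+O(\sqrt k\log^3k)$.*

*(c) There is $\gamma_0>0$ such that, if $k\to\infty$ and $k^{-\gamma_0}\le\beta=O(1)$, then*
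$$E\big|N-N^\infty-(\beta+\theta)\sqrt k\big|=o(\sqrt k).$$
*Here $\theta$ solves $E(Z-\theta)^+=\beta$ for a standard normal $Z$.*

Part (c) includes the Halfin–Whitt regime. There the number of jobs is the infinite-server count plus a constant that does not depend on $X$.

**Corollary 3.4.** *Suppose that $\bar F(x)=\Theta(x^{-\alpha})$, $\rho\to1$, and $k=\Theta((1-\rho)^{-p})$ with $0\le p<2$. Then M-Gittins has $E[Q]/Q^*\to1$ if and only if*
$$p<\frac{2(\alpha-2)}{\alpha-1}.$$
*Otherwise $\liminf E[Q]/Q^*\ge1/\sigma$. For DHR sizes this factor is at least $\sqrt2$, and it is unbounded over DHR distributions.*

For example, in the nondegenerate slowdown regime $p=1$, M-Gittins is optimal exactly when $\alpha>3$.

### 3.1 Relationship to Prior Work

**Multiserver scheduling.** Heavy-traffic optimality for fixed $k$ was proved for SRPT and FB in [4], for M-Gittins in [1], and for Gittins in [2]. These results cover more distributions than ours. The bound for general $k$ in [3] puts Gittins within about $3.775(k-1)\log n$ jobs of optimal. In the setting of Corollary 3.4, it certifies optimal waiting time only for $p<(\alpha-2)/(\alpha-1)$, which is half of the true range. It cannot detect the reserve term.

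Grosof and Hurtado-Lange [6] showed that, with known sizes, occasional deviations from SRPT improve mean response time by protecting future utilization. Their improvement ratio vanishes in heavy traffic for fixed $k$. The idea that reversed priorities keep parallel servers busy goes back at least to Weber's work on makespan [12]. Our reserve resembles the safety stocks of Bell and Williams [19].

**Many-server queues.** With general sizes, FCFS has been analyzed in the Halfin–Whitt regime by Reed [8] and by Gamarnik and Goldberg [9]. Asymptotically optimal many-server scheduling has been studied for exponential job classes [10, 11]. We know of no published result that determines the optimal waiting time for unknown heavy-tailed sizes when $k$ grows as it may in Theorem 3.1.

**Techniques.** Identities (4.1) and (4.2) below are special cases of the work decomposition law and the WINE identity of [2, 3]. Equations (5.1) and (6.1) adapt Reed's convolution equation [8] to our policies. The renewal inequality in Appendix A is due to Brown [13].

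## 4 Technical Overview

The backlog term comes from conservation of work. The reserve term comes from a ruin problem.

Delaying a job of age $a$ postpones its departure, which adds to the population $y$ time units later with density $f_a(y)$. The added jobs can be delayed again. So a scheduler that wants to survive a dip can accumulate surplus jobs with weights given by a renewal measure.

Under DHR, holding new jobs accumulates surplus best, and the weights are $U$. A reserve of $c\sqrt k$ jobs is then exhausted with probability about $\exp(-c^2/2\sigma^2)$. Stability requires this to be at most about $\beta$, which gives $c=\sigma\sqrt{2L}$.

Section 5 shows that no policy does better, and that the two costs add because they fall on different ages. Section 6 constructs the policy. Section 7 treats M-Gittins, using the fact that a monotonic rank function makes the queue a monotone function of its input.

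### 4.1 Work Identities

Define
$$V_x=\sum_j(X_j\wedge x-a_j)^+,\qquad I_x=k-\sum_{a_j<x}\pi_j,\qquad \tau_x=\tfrac\lambda2E[(X\wedge x)^2].$$
In stationarity, $E[I_x]=s_x:=s+\lambda\bar F_e(x)$. The ages of jobs, weighted by $\pi_j$, have mean measure $\lambda\bar F(a)\,da$. Let $\nu(da)$ be their mean measure weighted by $1-\pi_j$, so that $\nu$ has total mass $E[Q]$.

Whenever $E[N]<\infty$, rate conservation for $V_x^2$ (truncated to linear growth, then passed to the limit) gives
$$s_xE[V_x]=\tau_x+E[V_xI_x].\tag{4.1}$$

Let $\mu=-dh$ on $[x_0,\infty)$. For $y\ge x_0$, put
$$\Lambda_y=\int_y^\infty(V_x-V_y)\,\mu(dx)=\sum_j\int_{a_j}^{X_j}h(z)\mathbf 1\{z>y\}\,dz .$$
Given $\mathcal F_t$, the $j$th term has mean $\bar F(a_j\vee y)/\bar F(a_j)$. Therefore
$$E[\Lambda_y\mid\mathcal F_t]=E[\text{number of jobs present with size}>y\mid\mathcal F_t].\tag{4.2}$$

In the M/G/1 under Gittins, $V_xI_x=0$ for $x\ge x_0$, and jobs of size at most $x_0$ contribute $O(1)$ to $N_1$. The ratio $\tau_x/s_x$ does not depend on $k$, so
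$$N_1=\int_{x_0}^\infty\frac{\tau_x}{s_x}\,\mu(dx)+O(1).\tag{4.3}$$
The part of this integral below $y$ is $O(1/(y\bar F_e(y)))$, by summing over dyadic intervals. This is $o(N_1)$ whenever $n\bar F_e(y)\to\infty$.

### 4.2 Probabilistic Conventions

If $k\le n^{\delta_0/2}$, our results are easy (Section 4.3). Except in Proposition 7.4(i), Sections 5–7 therefore assume $n^{\delta_0/2}\le k=O(n^2)$. Then $\beta\ge k^{-C}$ and $L=O(\log k)$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(k^{-A})$ for every $A$. Our w.o.p. estimates are Bernstein bounds for Poisson sums or for martingales with bounded jumps [15]. A union bound over a polynomially fine grid makes them simultaneous over a time horizon of polynomial length. By Hölder's inequality and $E[X^{2+\varepsilon_0}]<\infty$, the exceptional events contribute $o(1)$ to the moments we use.

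We also use Cramér's theorem in the following form [16, Lemma 2.3]. If a random variable has variance $\Theta(k)$ and $j$th cumulant at most $j!\,C^jk$ in absolute value for all $j\ge3$, then its standardized tails are $1+o(1)$ times the normal tails, uniformly up to $\log k$ standard deviations.

### 4.3 From Intermediate Results to Main Results

*Proof of Theorem 3.1.* By passing to subsequences, we may treat two cases separately.

Suppose $k\le n^{\delta_0/2}$. A single server of speed $k$ can imitate any $k$-server policy, so $Q^*\ge N_1-k$. Proposition 7.4(i) gives $Q^*\le N_1+O(k\log n)$. Since $k\log n=o(N_1)$, every expression in the theorem is asymptotic to $N_1$.

Otherwise, the upper bound is Proposition 6.4 with $\delta\to0$. For the lower bound, if $E[Q]\le k^{0.6}$, add Propositions 5.1 and 5.2 and let $\delta\to0$. If $E[Q]>k^{0.6}$, then $\sqrt{kL}=o(E[Q])$, and Proposition 5.1 alone suffices. ∎

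*Proof of Theorem 3.3.* The case $k\le n^{\delta_0/2}$ is as above. Otherwise, (a) follows from Propositions 5.1 and 7.3, (b) is Proposition 7.4(ii), and (c) is Proposition 7.5. ∎

*Proof of Corollary 3.4.* Here $N_1=\Theta(n^{(\alpha-2)/(\alpha-1)})$ and $L=\Theta(\log n)$. Below the threshold, $\sqrt k\log^3k=o(N_1)$. At or above it, $N_1=o(\sqrt{kL})$. Apply Theorems 3.1 and 3.3 and Proposition 3.2, whose examples have $\alpha=3$. ∎

## 5 Lower Bounds for All Blind Policies

Let $\beta\to0$, fix a small $\delta>0$, and take any blind policies with $E[Q]<\infty$. Define $x_1$ by $\bar F_e(x_1)=\beta^{-2\delta}/n$. Then $s_{x_1}\le2\beta^{1-2\delta}\sqrt k$.

### 5.1 The Backlog

**Proposition 5.1.** $\nu((x_1,\infty))\ge(1-o(1))N_1-o(\nu([0,x_1]))-o(\sqrt k)$.

*Proof.* Let $m_x(a)=E[(X\wedge x-a)^+\mid X>a]$. Separating served from waiting jobs gives $E[V_x]=\tau_x+\int m_x\,d\nu$. By (4.1),
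$$\int m_x\,d\nu=\frac{\tau_x}{s_x}+E\Big[(V_x-\tau_x)\frac{I_x}{s_x}\Big].$$
We have $V_x\ge V_x^\infty$. The latter is a Poisson sum of nonnegative terms with mean $\tau_x$ and variance $O(kx)$, so its lower tail is sub-Gaussian with that variance. Since $I_x/s_x$ is a probability density bounded by $n$, the last term is at least $-C\sqrt{kx\log n}$.

Define $x_2$ by $\bar F_e(x_2)=\beta^{-\delta}/n$, and integrate against $\mu$ over $[x_2,\infty)$. On the left, age $a$ receives weight
$$\frac1{\bar F(a)}\int_a^\infty h(z\vee x_2)\bar F(z)\,dz\le\min\{1,\,h(x_2)m(a)\}.$$
For $a\le x_1$, this is $O(x_1/x_2)=o(1)$. By (4.3), the right side is at least $(1-o(1))N_1-O(\sqrt{k\log n/x_2})$. Finally, $x_2$ is at least a positive power of $k$. ∎

### 5.2 The Reserve

**Proposition 5.2.** *Let $W$ be Lebesgue measure, or let $W=U$ and $X$ be DHR. If $E[Q]\le k^{0.6}$, then*
$$\nu([0,x_1])\ge(1-O(\delta))\,\sigma_W\sqrt{2kL}.$$

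*Proof.* In both cases, $W*f_a$ is at most the density of $W$, for every $a$. This is clear for Lebesgue measure, and it is (A.1) for $U$. Fix $t$ with $\Sigma_W(t)\ge(1-\delta)\sigma_W^2W(t)^2$.

Consider only the jobs of age at most $x_1$ at time 0, together with later arrivals. In this proof, $N(r)$ and $Q(r)$ count these jobs, and $I(r)$ is $k$ minus their total service rate. Thus $N-k=Q-I$ and $E[I(r)]\le s_{x_1}$.

Let $N^\circ(r)$ be the number that would be present if all of them were served at rate 1 from time 0 onward. Put
$$\Gamma=\int_{[0,t]}(N^\circ(t-y)-k)\,W(dy),\qquad Y=E[\Gamma\mid\mathcal F_0].$$
The mean age measures of Section 4.1 give $E[N^\circ(r)]\le\lambda+\nu([0,x_1])$. Hence $E[Y]\le W(t)\,\nu([0,x_1])$, and it suffices to bound $E[Y]$ from below.

*Step 1: a delay equation.* We claim that, for $r\le t$,
$$N(r)=N^\circ(r)+\int_0^r\sum_j(1-\pi_j(y))\,f_{a_j(y)}(r-y)\,dy+\xi(r),\tag{5.1}$$
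where, for $p\ge2$ and conditionally on $\mathcal F_0$,
$$\|\xi(r)\|_p\le C_p\Big(1+\Big\|\int_0^tQ\Big\|_p^{1/2}\Big).\tag{5.2}$$

Let $d_j(y)$ be the time job $j$ has waited during $[0,y]$. While the job is present, $a_j^\circ=a_j(y)+d_j(y)+r-y$ does not depend on $y$. Define
$$D_j(y)=\mathbf 1\{j\text{ present at }y\}\,\frac{\bar F(a_j(y)+r-y)-\bar F(a_j^\circ)}{\bar F(a_j(y))}.$$
This process starts at 0 and is at most $\min\{1,h_0d_j(y)\}$. Completions occur at rate $\pi_jh(a_j)$, so its drift is $(1-\pi_j)f_{a_j}(r-y)$. The martingale part of $\sum_jD_j$ therefore has predictable variation at most $h_0^2t\int_0^tQ$.

Given $\mathcal F_r$, the difference $N(r)-N^\circ(r)$ is a sum of independent indicators with means $D_j(r)$. Their total variance is at most $h_0\int_0^tQ$. The Burkholder–Rosenthal inequality [17] now gives (5.2).

*Step 2: a good initial state.* Let $\mathcal E\in\mathcal F_0$ be the event that

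- $N(0)\le2k$;
- $\int_0^t(E[N^\circ(r)\mid\mathcal F_0]-k)^+dr\le k^{0.7}$; and
- $\operatorname{Var}(\Gamma\mid\mathcal F_0)\ge(1-\delta)k\Sigma_W(t)$.

We show $P(\mathcal E)\to1$. The first two conditions follow from Markov's inequality, because $(N^\circ-k)^+\le Q$.

The conditional variance is a deterministic term from future arrivals plus $\sum_j\chi(a_j(0))$, where $\chi\ge0$ is bounded and continuous. For fixed $A,\varepsilon>0$, the mean number of jobs that arrived in $[-A,0]$ and waited more than $\varepsilon$ by time 0 is at most $Ak^{0.6}/\varepsilon=o(k)$. So we may compare ages with those in the infinite-server copy. The law of large numbers there gives $\sum_j\chi(a_j(0))\ge k\int\chi\bar F-o(k)$ in probability, which is the third condition.

*Step 3: controlling $\xi$.* Modify the system so that, once $\int_0^rI$ reaches $\sqrt k$, every job is served at rate 1. Step 1 still applies, since it did not use the capacity constraint. Now $Q\le(N-k)^++I$ before the switch and $Q=0$ after it. By (5.1), $f_a\le h_0$, and Gronwall's inequality,
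$$\int_0^tQ\le C\Big(\int_0^t(N^\circ-k)^++\sqrt k+\int_0^t|\xi|\Big).$$
On $\mathcal E$, the first integral has conditional $L^p$ norm $O(k^{0.7})$. Combining this with (5.2) gives $\|\xi(r)\|_p=O(k^{0.35})$ for every $p$. Hence $|(W*\xi)(t)|\le\sqrt k$ w.o.p., conditionally on any history in $\mathcal E$.

*Step 4: a large dip forces idleness.* Let $\tilde I=I(t)+\int_0^tI$ in the original system. If $\tilde I<\sqrt k$, no switch has occurred. Convolve (5.1) with $W$ and use $N-k=Q-I$. The integral term contributes at most $(W*Q)(t)$, so
$$\Gamma+(W*\xi)(t)+(W*I)(t)\ge0 .$$
Thus, for a constant $C'$, the event $\Gamma<-C'\sqrt k$ forces $\tilde I\ge\sqrt k$ or $|(W*\xi)(t)|>\sqrt k$.

Let $y_*=(1-3\delta)\sqrt{2k\Sigma_W(t)L}$. Given $\mathcal F_0$, the variable $\Gamma$ is a constant plus independent bounded terms plus a Poisson sum with bounded jumps. On $\mathcal E\cap\{Y\le y_*\}$, Cramér's theorem gives
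$$P(\Gamma<-C'\sqrt k\mid\mathcal F_0)\ge\beta^{1-3\delta}.$$
But $P(\tilde I\ge\sqrt k)=O(\beta^{1-2\delta})$ by Markov's inequality. Therefore $P(Y\le y_*)\to0$.

Finally, $N^\circ(r)$ is at least the number of jobs of age below $x_1$ in the infinite-server copy. That number is Poisson with mean $k-o(\sqrt k)$, so $E[Y^-]=O(\sqrt k)$. Hence $E[Y]\ge(1-o(1))y_*$, which proves the claim. ∎

## 6 A Policy That Attains the Upper Bound

### 6.1 Definition

Let $\beta\to0$ and fix a small $\delta>0$. Set
$$c=(1+\delta)\sigma\sqrt{2L},\qquad \kappa=k-\delta s,\qquad \ell=\sqrt k\log^2k,$$
$$k'=\lfloor\lambda-\ell-c\sqrt k\rfloor,\qquad R=\kappa-k'.$$
Define $b$ by $\lambda\bar F_e(b)=\ell$, and put $H=\sqrt b$. Then $k^{16\gamma}\le b\le\sqrt k$ for some constant $\gamma>0$.

Let $\bar x=k^{C_1}$ and $\Pi=\bar x^{\,2+\varepsilon_0/2}$, where $C_1$ is a large constant. Let $\ell'=k^{1/2-\gamma}$. If $s\le\ell'$, define $b'$ by $\lambda\bar F_e(b')=\ell'$. Otherwise put $b'=\bar x$. In both cases $s_{b'}\ge\ell'$.

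A job is *young* at ages below $b$, *reserve* at ages in $[b,b')$, and *old* afterwards. Let $N^{\rm y},N^{\rm r},N^{\rm o}$ count these classes, and let $B$ be the number of young jobs in service. The policy has three rules. The constants $\varepsilon,T,\Delta,K_0$ are chosen in Section 6.2. Put $K=K_0c$ and $w=K/\sqrt k$.

1. New jobs pass through a *gate* in arrival order, and are then served at rate 1 while they are young. The gate is open unless an *alarm* is on. During an alarm, the first job at the gate is admitted when $B<k'$ or when it has waited for time $w$.
2. Each reserve job is served at rate $v=\min\{1,(\kappa-B)^+/R\}$.
3. Old jobs share capacity $(R-N^{\rm r})^+v$ by FB, each at rate at most 1.

An alarm thus takes servers from new jobs and gives them to the reserve.

**Alarms.** Let $z(t)$ be the number of jobs of age below $H$ in the infinite-server copy, centered and divided by $\sqrt k$. Let $\mathcal G_t$ be the history of arrivals and departures of these jobs up to time $t$. The alarm is on during $[i\Delta,(i+1)\Delta)$ if and only if
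$$E[z(t)\mid\mathcal G_{(i-1)\Delta}]<-\varepsilon c\quad\text{for some }t\in[(i-1)\Delta,\,(i-1)\Delta+T+1].$$
No young job lags the copy by more than $w<\Delta$. So the scheduler knows $\mathcal G_{(i-1)\Delta}$ at time $i\Delta$, and the policy is blind.

**Rounds.** To obtain a finite horizon, we cut time into rounds of length $\Pi$. Each round runs its own virtual system under the rules above. This system is fed by simulated jobs on $[-\Pi,0)$ and by the real arrivals on $[0,\Pi]$. Simulated jobs that are old at time 0 are discarded, and capacity assigned to simulated jobs is left idle.

The real servers follow the virtual system. If its total service rate ever exceeds $\kappa$, they stop serving that round's jobs. At the end of a round, its unfinished real jobs join an *overflow queue*, which is served in order at rate $s_0=\min\{\delta s,1\}$. Rounds are i.i.d., so with a uniformly random phase the policy has a stationary regime once the overflow queue is stable.

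The next three lemmas concern the virtual system.

### 6.2 Young Jobs

**Lemma 6.1.** *For suitable constants $\varepsilon,T,\Delta,K_0$, and for times in $[-\Pi/2,\Pi]$, we have $E[N^{\rm y}(t)]\le\lambda-\ell+O(\sqrt k)$. Moreover, w.o.p., $N^{\rm y}\le\kappa$ throughout, and for all $r<t$,*
$$\int_r^t(k'-B)^+\le\delta s\,(t-r)+\sqrt k\,H\log^4k .$$

*Proof.* A job is young for time at most $X\wedge b+w$. So $N^{\rm y}$ is at most a Poisson variable of mean $\lambda-\ell+K\sqrt k$. Since $K=O(\sqrt{\log k})$, this is at most $\kappa$ w.o.p.

*Step 1: the gate equation.* Let $\sqrt k\,q(t)$ be the number of jobs at the gate, and let $\eta=(N^{\rm y}-k')/\sqrt k$. W.o.p., every interval of length $w$ contains between $K\sqrt k/2$ and $2K\sqrt k$ arrivals, so $q\le2K$. We claim that w.o.p.
$$\eta(t)=c+z(t)+(f*q)(t)+\xi(t),\qquad|\xi(t)|\le1.\tag{6.1}$$

The number of jobs of age in $[H,b)$ lies between two Poisson counts with means $\lambda(\bar F_e(H)-\bar F_e(b))+o(\sqrt k)$. These means are at most $k^{1-\gamma}$, so both counts deviate by $o(\sqrt k)$.

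Let job $j$ arrive at $r_j$ and be admitted at $r'_j$. The number of jobs of age below $H$ exceeds that in the copy by
$$\sum_j\mathbf 1\{t-r'_j<X_j\wedge H\le t-r_j\}.$$
The time $r'_j$ is a function of the arrival times and of the sizes of earlier jobs. Revealing sizes in arrival order therefore makes this sum a martingale plus the compensator $\sqrt k\,E_X[q(t-X\wedge H)]$, where $E_X$ averages over an independent $X$. The martingale has variation $O(K\sqrt k)$. Removing the truncation at $H$ changes the compensator by $O(K\sqrt k\bar F(H))=o(\sqrt k)$. This proves (6.1).

We need two further properties of the gate. First, jobs wait only when $B\ge k'$, so $(k'-B)^+=\sqrt k\,\eta^-$.

Second, if the alarm is on throughout $[t-w,t]$, then
$$q(t)\ge\min\{\eta(t),K/2\}.\tag{6.2}$$
This is clear if $B(t)\le k'$. Suppose $B(t)>k'$ and some job that arrived after $t-w$ has been admitted. Its admission and all later ones up to time $t$ occurred with $B<k'$. This forces $B(t)\le k'$, a contradiction. So every arrival in $(t-w,t]$ is still waiting, and (6.2) holds.

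*Step 2: alarms are cheap.* Arrivals and departures in the copy are both Poisson processes. Hence, on any window of length $T+1$,
$$P(\sup|z|>y)\le6e^{-y^2/C_T}\qquad(y\le\sqrt k),$$
and $E[\sup|z|]=O(1)$. An alarm implies $E[\sup|z|\mid\mathcal G]>\varepsilon c$, so it has probability $O(1/c)$.

The gate is empty outside alarms, so $E[q]=O(K/c)=O(1)$. The compensator calculation of Step 1, with $b$ in place of $H$, then gives $E[N^{\rm y}]\le\lambda-\ell+O(\sqrt k)$.

*Step 3: what idleness requires.* Fix $t$. Choose a constant $D$ such that $\sup_{[t-T,t]}|z|\le Dc$ except with probability $O(\beta^3)$, and work on this event.

Suppose first that $\eta(r)\ge K/2$ for some $r\in[t-T,t]$. For large $K_0$, (6.1) gives $(f*q)(r)\ge K/4$. Choose a compact interval $[y_0,y_1]\subset(0,\infty)$ with $F$-mass at least $15/16$. Since $q\le2K$,
$$\int_{y_0}^{y_1}q(r-y)f(y)\,dy\ge K/8 .$$
It follows that $(f*q)(t)\ge\frac{K}{8h_0}\min_{[y_0,\,y_1+T]}f$. For large $K_0$ this exceeds $Dc$, so $\eta(t)\ge0$.

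Suppose instead that $\eta<K/2$ on $[t-T,t]$. Let $t_1$ be the earliest time in $[t-T,t]$ such that the alarm is on throughout $[t_1-w,t]$. If there is none, put $t_1=t$. By (6.1) and (6.2), for $r\in[t_1,t]$,
$$\eta(r)\ge c-1+z(r)+\int_{t_1}^r\eta(y)f(r-y)\,dy .$$
Iterating gives $\eta(t)\ge U(t-t_1)(c-1+\bar z)$, where
$$\bar z=\frac1{U(t-t_1)}\int_{[0,t-t_1]}z(t-y)\,U(dy).$$
So $\eta(t)<0$ implies the event
$$\mathcal B_t=\Big\{\sup_{[t-T,t]}|z|>Dc\Big\}\cup\{\bar z<1-c\}.$$
This event depends only on the arrivals in $[t-2H,t]$ and their sizes.

*Step 4: the probability of $\mathcal B_t$.* Take $\Delta\le1/3$. For given $t$, there are only $O(T/\Delta)$ possible values of $t_1$, and we bound each separately.

If $t_1=t-T$, then $\bar z$ is a centered Poisson sum with jumps at most $1/\sqrt k$. Its variance is at most $(1+h_0E[X^2])/U(T)$. Choose $T$ so that this is at most $\sigma^2$.

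Otherwise the alarm was off just before $t_1$, or within time $w$ of it. So at one of $O(1)$ grid times $t_0\in[t_1-3\Delta,t_1]$, we had $E[\bar z\mid\mathcal G_{t_0}]\ge-\varepsilon c$. Given $\mathcal G_{t_0}$, the error $\bar z-E[\bar z\mid\mathcal G_{t_0}]$ is a sum of independent centered terms and a centered Poisson sum, all with jumps at most $1/\sqrt k$.

The conditional variance of this error is itself a constant plus a Poisson sum over the ages at $t_0$. W.o.p. it is within $o(1)$ of
$$\frac1{U(t-t_1)^2}\iint_{[0,t-t_1]^2}\mathcal C(t-t_0-y,\,t-t_0-y')\,U(dy)U(dy').$$
Because $\mathcal C$ is uniformly continuous on compact sets, this is at most $\sigma^2+\varepsilon$ for small $\Delta$.

Bernstein's inequality now gives
$$P(\mathcal B_t)\le C\exp\Big(-\frac{(1-2\varepsilon)^2c^2}{2(\sigma^2+2\varepsilon)}\Big)+O(\beta^3)=O(\beta^{1+\delta}),$$
provided $\varepsilon$ is small in terms of $\delta$ and $\sigma$. The constants are chosen in the order $\varepsilon,T,\Delta,D,K_0$.

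*Step 5: integrating over time.* By (6.1), $\eta^-\le|z|$. So w.o.p.
$$\eta(t)^-\le\min\{|z(t)|,\log k\}\,\mathbf 1_{\mathcal B_t}.$$
The right side has mean $O(c\beta^{1+\delta})=o(\beta)$, by Steps 2 and 4. Its integrals over alternate blocks of length $2H$ are independent and at most $2H\log k$. By Chernoff's bound, w.o.p. each sum over consecutive odd or even blocks is at most twice its mean plus $O(H\log^3k)$. Multiplying by $\sqrt k$ proves the last claim. ∎

### 6.3 Reserve and Old Jobs

**Lemma 6.2.** *W.o.p., $R-3s_{b'}\le N^{\rm r}\le R$ throughout $[0,\Pi]$. Moreover, at these times no job of size $X>b$ that arrived more than $3(X\wedge b')$ earlier is young or reserve.*

*Proof.* Let $\omega=k^{1/2-2\gamma}$. Over $[r,t]$, the work done on young jobs differs from that in the copy by at most $wk=K\sqrt k$. The latter work is a Poisson sum with mean $(\lambda-\ell)(t-r)$, variance $O(k(t-r))$, and jumps at most $b$. So w.o.p.
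$$\Big|\int_r^tB-(\lambda-\ell)(t-r)\Big|\le\omega(t-r)+O(\sqrt kH).$$
Since $Rv=\kappa-B-(k'-B)^+$, Lemma 6.1 gives
$$v_-(t-r)-O(H\log^2k)\le\int_r^tv\le v_+(t-r)+O(H\log^2k),$$
where
$$v_-=\frac{\ell+(1-2\delta)s-\omega}R,\qquad v_+=\frac{\ell+s+\omega}R .$$
Both rates tend to 1.

A job of size $X>b$ enters the reserve between $b$ and $b+w$ time units after its arrival. It stays for a time between $(X\wedge b'-b)/v_+-O(H\log^2k)$ and $(X\wedge b'-b)/v_-+O(H\log^2k)$. This proves the second claim.

It also places $N^{\rm r}$ between two Poisson counts. Such jobs arrive at rate $O(\ell/b)$, so the counts have means
$$\frac{\ell-\lambda\bar F_e(b')}{v_\pm}+o(\omega).$$
Since $\omega=o(s_{b'})$, both means lie in $[R-2s_{b'},\,R-s_{b'}/2]$. The fluctuations are $O(\sqrt\ell\log k)=o(s_{b'})$ w.o.p. ∎

By Lemmas 6.1 and 6.2, the total virtual service rate stays at most $\kappa$ on $[0,\Pi]$ w.o.p. Let $V_x^{\rm o}$ be the part of $V_x$ that belongs to old jobs.

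**Lemma 6.3.** *For $t\in[0,\Pi]$,*
$$E[N^{\rm o}(t)]\le N_1/(1-2\delta)+o(\sqrt k).$$
*Also $E[V^{\rm o}_{\bar x}(t)^2]\le k^C\bar x^2$, where $C$ does not depend on $C_1$.*

*Proof.* The mean number of jobs of size above $\bar x$ in the whole virtual system is $2\lambda\Pi\bar F(\bar x)=o(1)$, for large $C_1$. This settles the case $b'=\bar x$.

Otherwise $s_{b'}\le2\ell'$, so old jobs are offered capacity at most $6\ell'$. Fix $x\in[b',\bar x]$. Let $r$ be the last time in $[0,t]$ at which at most $6\ell'$ old jobs have age below $x$. After $r$, all of the capacity $\kappa$ except $(k'-B)^+$ is spent on ages below $x$.

Let $\mathcal A_x(r,t)$ be the sum of $X_j\wedge x$ over arrivals in $(r,t]$. Conservation of work gives
$$V_x^{\rm o}(t)\le(V_x-V_b)(t)=(V_x-V_b)(r)+V_b(r)-V_b(t)+\mathcal A_x(r,t)-\kappa(t-r)+\int_r^t(k'-B)^+ .$$
The following bounds hold w.o.p.

- Old jobs contribute at most $(6\ell'+1)x$ to $(V_x-V_b)(r)$.
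- By Lemma 6.2, the other jobs contribute at most a Poisson sum with jumps at most $x$ and mean at most $3\lambda E[X^2;X>b]=O(\ell b)$. So they contribute $O(\ell b+x\log^2k)$.
- $V_b$ is within $K\sqrt k$ of $V_b^\infty$, which is within $O(\sqrt{kb}\log k)$ of its mean.

The ratio $b'/b$ is at least a positive power of $k$. Using Lemma 6.1 as well, we obtain, for some $\gamma'>0$,
$$V_x^{\rm o}(t)\le\sup_{r\le t}\big\{\mathcal A_x(r,t)-(k-2\delta s)(t-r)\big\}+O(xk^{1/2-\gamma'}).$$
The supremum is at most a stationary M/G/1 workload. Its mean is $\tau_x/(s_x-2\delta s)$ and its second moment is at most $k^Cx$. This proves the second claim.

By the calculation behind (4.2), $E[N^{\rm o}]=\int_{b'}^\infty E[V_x^{\rm o}]\,\mu(dx)$. For $x>\bar x$, use
$$E[V_x^{\rm o}]\le E[V^{\rm o}_{\bar x}]+2\lambda\Pi\,\bar F_e(\bar x).$$
The last term contributes $o(1)$ to the integral. Since $\int_{b'}^\infty(x\wedge\bar x)\,\mu(dx)=O(\log k)$, the first claim follows from (4.3). ∎

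### 6.4 Total Cost

**Proposition 6.4.** *For large $C_1$, the policy has*
$$E[Q]\le\frac{N_1}{1-2\delta}+(1+\delta)\sigma\sqrt{2kL}+O(\sqrt k).$$

*Proof.* We have $R=\ell+c\sqrt k+o(\sqrt k)$. By the three lemmas, the mean number of jobs in the virtual system is at most
$$\lambda+c\sqrt k+N_1/(1-2\delta)+O(\sqrt k).$$
Rounds in which service stops add $o(1)$. It remains to bound the overflow queue.

Let a round leave $J$ jobs with total remaining work $G$. Below, $C$ does not depend on $C_1$. We have $E[J]\le k^C$. Since $J\le2k\Pi$ w.o.p., we also have $E[J^2]\le k^C\Pi$.

The work $G$ is at most $V_{\bar x}(\Pi)$ plus the sizes of all the round's jobs that exceed $\bar x$, except on an event of negligible probability. Lemmas 6.1–6.3 and $E[X^{2+\varepsilon_0}]<\infty$ give $E[G^2]\le k^C\bar x^2$.

These batches are i.i.d. and arrive every $\Pi$ time units, and $E[G]/s_0\le\Pi/2$. So the overflow queue is stable. By the second-moment bound for Lindley's recursion, a batch waits for mean time at most $E[G^2]/(s_0^2\Pi)$. The mean number of jobs in the overflow queue is therefore at most
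$$\frac1\Pi\Big(E[J]\,\frac{E[G^2]}{s_0^2\Pi}+\frac{E[JG]}{s_0}\Big)\le k^C\bar x^{-\varepsilon_0/4}.$$
This is $o(1)$ for large $C_1$. ∎

## 7 Analysis of M-Gittins

### 7.1 Monotonicity

**Lemma 7.1.** *Under M-Gittins, adding jobs to the input does not increase the age of any other job at any time.*

*Proof.* Suppose $i$ jobs have strict priority over job $j$, and $i'$ jobs have priority over it or are tied with it, counting $j$ itself. Then $j$ is served at rate $(k-i)/(i'-i)$, clipped to $[0,1]$. This rate is nonincreasing in both $i$ and $i'$.

Suppose the claimed ordering holds at some time, and job $j$ has the same age in both systems. Lowering another job's age cannot lower its priority, because the rank is monotonic. So $i$ and $i'$ are at least as large in the system with more jobs, and $j$ is served no faster there. Ages are piecewise linear with finitely many pieces on bounded time intervals, so the ordering persists. ∎

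The stationary system is thus the monotone limit of systems started empty in the distant past, as in Loynes's construction [18]. Each $V_x$ is an increasing function of the Poisson input. So is the number of jobs with sizes in a given set and ages below a given bound. For $x\ge x_0$, the idle capacity $I_x=(k-N_x)^+$ is decreasing, where $N_x$ counts jobs of age below $x$.

We use the Harris–FKG inequality: square-integrable increasing functions of a Poisson process are nonnegatively correlated [14, Theorem 20.4]. By truncation, integrability suffices when one of the functions is bounded.

Define $y_k$ by $\lambda E[X;X>y_k]=\sqrt k\log^2k$. Let $S$ count the jobs of size at most $y_k$, and let $M=N-S$. Note that $S^\infty$ is Poisson with mean $k-O(\sqrt k\log^2k)$.

**Lemma 7.2.** *$S\ge S^\infty$, and $E[S-S^\infty]=O(k^{-A})$ for every $A$.*

*Proof.* Write $y=y_k$. We have $N_y\ge N_y^\infty$ and $E[N_y\wedge k]=E[N_y^\infty]$. Hence
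$$E[N_y\wedge k-N_y^\infty\wedge k]=E(N_y^\infty-k)^+,$$
and so $P(N_y\ge k)\le P(N_y^\infty\ge k)+E(N_y^\infty-k)^+$. Since $s_y=\Omega(\sqrt k\log^2k)$, it follows that $N_y<k$ w.o.p.

Let $\Theta$ be the time a job takes to finish or reach age $y$. By the proof of [1, Theorem 5.1], $\Theta$ is stochastically at most a busy period of a speed-$k$ server with job sizes $X\wedge y$, started by its stationary workload plus $2ky$. So $E[\Theta^2]\le k^C$.

The mean $E[S-S^\infty]$ is the mean number of waiting jobs of size at most $y$. For any $t$, it is at most
$$E[(\text{arrivals in the last }t\text{ time units})\,\mathbf 1\{N_y\ge k\}]+\lambda E(\Theta-t)^+ .$$
Take $t$ to be a large power of $k$. ∎

### 7.2 Delay Bounds

**Proposition 7.3.** *If $\beta\to0$, then, with $x_1$ as in Section 5, $\nu([0,x_1])\ge(1-3\delta)\sqrt{2kL}$ eventually.*

*Proof.* Write $N_{x_1}=S+M_1$. Both terms are increasing, and
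$$(k-S-M_1)^+=\sum_{i=0}^{k-1}\mathbf 1\{S\le i\}\,\mathbf 1\{M_1\le k-1-i\}.$$
By Harris–FKG, replacing $M_1$ with an independent copy cannot increase the mean of this sum. Jensen's inequality then gives
$$2\beta^{1-2\delta}\sqrt k\ge s_{x_1}\ge E\big(k-S-E[M_1]\big)^+ .$$
By Lemma 7.2 and Cramér's theorem, this forces $E[N_{x_1}]-k\ge(1-3\delta)\sqrt{2kL}$. The left side is at most $\nu([0,x_1])$. ∎

**Proposition 7.4.** *(i) For every $k$, as $\rho\to1$, $E[Q]\le N_1+O(k\log n)$. (ii) If $n^{\delta_0/2}\le k=O(n^2)$, then $E[Q]\le N_1+O(\sqrt k\log^3k)$.*

*Proof.* Let $E_x$ denote expectation weighted by $I_x/s_x$. For $x\ge y\ge x_0$, Harris–FKG gives $E_x[V_y]\le E[V_y]$. So by (4.1),
$$E[V_x-V_y]\le\tau_x/s_x+E_x[V_x-V_y].$$
When $I_x>0$, fewer than $k$ jobs have age below $x$, and all of them are in service. Hence $E_x[V_x]\le kx$ and $E_x[V_x]\le k\tau_x/s_x=O(kn)$.

For (i), take $y=x_0$. Jobs of size at most $x_0$ contribute $O(k)$ to $E[N]$, by [1, Theorem 5.1]. By (4.2) and (4.3), the others contribute at most
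$$N_1+O(1)+\int_{x_0}^\infty O(k\min\{x,n\})\,\mu(dx)=N_1+O(k\log n).$$

For (ii), take $y=y_k$. When $I_x>0$, we have $V_x-V_y\le x(k-S^\infty)^+$. The weight $I_x/s_x$ is at most $n$, so $E_x[V_x-V_y]=O(x\sqrt k\log^2k)$. Integrating the smaller of this bound and $O(kn)$ against $\mu$ gives $E[M]\le N_1+O(\sqrt k\log^3k)$. Finally, $E[S]\le\lambda+o(1)$ by Lemma 7.2. ∎

**Proposition 7.5.** *Theorem 3.3(c) holds.*

*Proof.* The bounds in the last proof show that $E[V_x]$ is bounded in $x$. Letting $x\to\infty$ in (4.1) gives $\operatorname{Cov}(V,I)=-\tau$ for the untruncated quantities, where $I=(k-N)^+$.

Write $y=y_k$. The functional
$$h(y)V-\Lambda_y=\sum_j\int_{a_j}^{X_j}\big(h(y)-h(z)\mathbf 1\{z>y\}\big)\,dz$$
is increasing, because its integrand is nonnegative. By (4.2) and Harris–FKG,
$$\operatorname{Cov}(M,-I)=\operatorname{Cov}(\Lambda_y,-I)\le h(y)\tau .$$

Let $g(d)=E(k-S-d)^+$. For each integer $d\ge0$, Harris–FKG gives
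$$E[I;M>d]\le g(d)P(M>d),\qquad E[I;M\le d]\ge g(d)P(M\le d).$$
Since $M=\sum_d\mathbf 1\{M>d\}$ and $E[I]=s$,
$$\sum_{d\ge0}\Big[P(M>d)(s-g(d))^++P(M\le d)(g(d)-s)^+\Big]\le h(y)\tau .$$

Put $d_0=k-E[S^\infty]+\theta\sqrt k$. By Lemma 7.2 and Cramér's theorem, for fixed $\varepsilon>0$,
$$g(d_0\pm\varepsilon\sqrt k)\sim\sqrt k\,E(Z-\theta\mp\varepsilon)^+ .$$
These two values lie on opposite sides of $s$, each at distance $\Omega_\varepsilon(s)$. Since $g$ is nonincreasing,
$$E|M-d_0|\le\varepsilon\sqrt k+1+O_\varepsilon\big(\sqrt k\,h(y)/\beta\big).$$
Choose $\gamma_0$ so that $h(y_k)\le k^{-2\gamma_0}$ for large $k$. Then $E|M-d_0|=o(\sqrt k)$.

Finally, $M^\infty$ is Poisson with variance $o(k)$, and $d_0-E[M^\infty]=(\beta+\theta)\sqrt k$. Lemma 7.2 completes the proof. ∎

## 8 Conclusion

For DHR job sizes satisfying Assumption 2.1, we have determined the optimal delay to first order along every sequence with $(1-\rho)\sqrt k\to0$. It is the single-server optimum plus the cost of a reserve. For power-law tails and scalings, the optimality of M-Gittins extends well beyond fixed $k$ and ends when the reserve becomes the larger cost.

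Several questions are not settled here.

- For non-DHR sizes, we only place the reserve constant between $\sigma_0$ and $\sigma$. Holding new jobs need not be the best response to a dip in that case.
- We do not determine $Q^*$ for fixed $\beta>0$, for lighter tails, or for infinite variance.
- We expect Theorem 3.3(a) to be tight throughout. We have proved this only when $\beta\ge k^{-\gamma_0}$ or $N_1\gg\sqrt k\log^3k$.
- Our policy is designed for the proof. We make no claim about its performance at moderate $k$.

## Appendix A: Formulas for the Reserve Constant

If $X$ is DHR, then
$$u_a\le u\ \text{ for all }a,\qquad\text{and }U\text{ is concave on }[0,\infty).\tag{A.1}$$
Following [13], couple two renewal age processes so that the younger renews whenever the older does. Their order is preserved, and $u_a(t)$ is the mean of $h$ at the age at time $t$. This gives the first claim. The second follows because $u(t+y)$ is an average of the values $u_a(t)$.

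*Proof of Proposition 3.2.* Future arrivals contribute positive variance, so $\sigma_0,\sigma>0$. Since $\mathcal C<1$, the continuous function $\Sigma_U(t)/U(t)^2$ is below 1 on $[0,\infty)$. It is also at most $(1+h_0E[X^2])/U(t)$, which tends to 0. Hence $\sigma<1$.

*The formula.* Stationary renewal theory gives $E[U_{X_e}(y)]=y$, and therefore $\int_{[0,y]}\bar F_e(y-y')\,U(dy')=U(y)-y$. Accounting for the atom at the origin,
$$\iint_{[0,t]^2}\bar F_e(|y-y'|)\,U(dy)U(dy')=U(t)^2-2\int_0^ty\,u(y)\,dy .$$
Also $\int_{[0,t]}\bar F(a+t-y)\,U(dy)=\bar F(a)\,(U(t)-U_a(t))$. So the second term of $\mathcal C$ contributes $E[(U(t)-U_{X_e}(t))^2]$. Subtracting,
$$\Sigma_U(t)=2tU(t)-2\int_0^ty\,u(y)\,dy-E[U_{X_e}(t)^2],$$
which is the stated numerator after an integration by parts.

*The DHR bound.* By (A.1),
$$E[U_{X_e}(t)^2]=2\int_0^tE[U_{X_e}(y)\,u_{X_e}(y)]\,dy\le2\int_0^ty\,u(y)\,dy .$$
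Writing $\phi(a)=U_a(t)/U(t)\in[0,1]$, we obtain
$$\frac{\Sigma_U(t)}{U(t)^2}\le2E\big[\phi(X_e)(1-\phi(X_e))\big]\le\frac12 .\tag{A.2}$$

*Small values of $\sigma$.* The supremum over $t$ of the middle expression in (A.2) is invariant under rescaling $X$, so we may drop the normalization $E[X]=1$. For large $A$, let
$$h(a)=\frac1{1+a}\quad(a\le A),\qquad h(a)=\frac3{3+2A+a}\quad(a\ge A).$$
This distribution is DHR, satisfies Assumption 2.1 with tail index 3, and has mean $\log(1+A)+3/2$. Thus $P(X_e>A)=O(1/\log A)$, and on $\{X_e\le A\}$ the variable $\log(1+X_e)$ has density at most $1/\log A$.

Let $X_a$ be the residual size at age $a\le A$. Then $U_a(t)=E[U(t-X_a)]$, with $U=0$ on negative arguments. Hence
$$\phi(a)\le P(X_a\le t)\le\frac t{1+a}.$$
By concavity of $U$ and the bound $P(X_a>y)\le(1+a)/(1+a+y)$,
$$1-\phi(a)\le E\min\{1,X_a/t\}\le E\sqrt{X_a/t}\le\frac\pi2\sqrt{\frac{1+a}t}.$$
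The smaller of these two bounds has a bounded integral with respect to $\log(1+a)$, uniformly in $t$. By (A.2), $\sigma^2=O(1/\log A)$, which tends to 0. ∎
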